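# When Can Target Shift Be Corrected? Necessary and Sufficient Conditions for Learning with Unknown Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, kernel ridge regression with a universal kernel is consistent whatever the importance weights (IW) are, and it does not need to know them. Under target shift the weights cannot be ignored, and in practice they must be inferred from unlabeled test inputs. We determine exactly when consistent regression is then possible. We assume that the shift is identifiable, and we allow any model for the weights that is an increasing union of closed convex sets. If the law of the input given the output is known, a finite superlinear moment of the weights is necessary and sufficient. If that law is only known to have a density, one needs either a uniform bound on such a moment or compactness of each set in the model. If nothing is known about it, compactness is necessary and sufficient. In every learnable case, weighted kernel ridge regression (W-KRR) with weights fitted by mean matching is consistent. In particular, identifiability together with bounded weights does not imply learnability, and there are two learners between which no procedure can consistently choose.

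## 1 Introduction

When training and test data have the same distribution, the regression function can be learned with no assumption on that distribution [Stone, 1977]. Kernel ridge regression with a universal kernel has this property [Steinwart and Christmann, 2008]. The property survives covariate shift. The regression function does not change, and a bounded estimator that converges under the training marginal converges under every absolutely continuous test marginal. The weights affect only the rate [Ma et al., 2023].

Target shift changes the regression function itself. Gogolashvili [2022] compared the two shifts for W-KRR. He showed that under target shift incorrect weights leave a bias that no increase in capacity removes, while correct weights retain the optimal rate under a moment condition. His bounds suggest that large weights do less harm under target shift than under covariate shift. The weights are known in that analysis, on the grounds that they can otherwise be estimated from unlabeled test data.

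For finitely many labels such estimation is well understood. It succeeds when the class-conditional distributions are linearly independent [Lipton et al., 2018; Garg et al., 2020]. For continuous labels, Zhang et al. [2013] introduced kernel mean matching. Kim et al. [2024] analyzed a regularized solution of the underlying ill-posed equation, and Liu and Guo [2026] obtained rates for estimated weights and the resulting regression. Related consistency theorems exist for instrumental regression [Newey and Powell, 2003; Chen and Pouzo, 2012]. These works give sufficient conditions. To our knowledge, it has remained open whether identifiability alone suffices and, if it does not, what must be added.

We answer both questions. Call the law of the input given the output the *channel*, and let the weights range over an increasing union of closed convex sets \(\mathcal W_l\). The following conditions are necessary and sufficient for a consistent learner to exist.

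| What is known about the identifiable channel | Condition on the weights |
|---|---|
| The channel itself, whichever it is | Some superlinear moment is finite |
| It has a density | Some superlinear moment is uniformly bounded, or every \(\mathcal W_l\) is compact |
| Nothing | Every \(\mathcal W_l\) is compact |

Thus, once the weights are unknown, large weights are more harmful under target shift than under covariate shift. They can make learning impossible even when the whole training distribution is given. For channels with densities, weights bounded by a known constant are learnable, while weights bounded by an unknown constant are not.

The positive results combine mean matching with the classical constraint and discrepancy principles of regularization [Engl et al., 1996] and a strict convexity argument of Visintin [1984]. The negative results belong to the topological approach to consistency of Le Cam and Schwartz [1960] and Dembo and Peres [1994]. One construction is modeled on Mazurkiewicz's example of iterated weak* limits [Banach, 1932, Annexe], a phenomenon that Vinokurov et al. [1979] linked to non-regularizable operators. The other hides dependence in fine oscillations, as Robins and Ritov [1997] and Canay et al. [2013] did to rule out uniform guarantees. Here we rule out pointwise consistency. The conclusion resembles the theorem of Bakushinskii [1984] that regularization requires a known noise level.

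Section 2 describes the problem and the algorithm. Section 3 gives the learning guarantees, Section 4 shows that their assumptions are necessary, and Section 5 treats examples. The proofs are in Section 7.

## 2 The learning problem under target shift

Let \(X\) be an uncountable standard Borel space, such as \(\mathbb R^d\), and let \(Y=[-1,1]\). Fix the training output marginal \(\mu=\rho^{tr}_Y\), which may be any probability measure on \(Y\). A *channel* is a Markov kernel \(\rho(dx|y)\). A *weight* is a probability density \(w\in L^1(\mu)\). Together they define
\[
\rho^{tr}(dx,dy)=\rho(dx|y)\,\mu(dy),\qquad \rho^{te}(dx,dy)=\rho(dx|y)\,w(y)\,\mu(dy).
\]

We observe \(n\) i.i.d. pairs \((x_i,y_i)\) from \(\rho^{tr}\) and, independently, \(n\) i.i.d. inputs \(x_i'\) from \(\rho^{te}_X\). A *learner* is a sequence of jointly measurable, possibly randomized rules that map the data to functions \(\hat f_n:X\to[-1,1]\). Its goal is the test regression function \(f_{\rho^{te}}(x)=\int y\,d\rho^{te}(y|x)\).

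**Definition 1.** A learner is *consistent* for a channel and a weight if \(\mathbb E\|\hat f_n-f_{\rho^{te}}\|^2_{\rho^{te}_X}\to0\). A set \(\mathcal W\) of weights is *learnable* over a class \(\mathcal C\) of channels if one learner is consistent for every channel in \(\mathcal C\) and every weight in \(\mathcal W\).

The learner may depend on \(\mu\), \(\mathcal W\) and \(\mathcal C\). No rate and no uniformity are required.

### 2.1 Notations and Auxiliary Operators

We write \(\langle h,u\rangle=\int hu\,d\mu\), and \(u_j\rightharpoonup u\) for weak convergence in \(L^1(\mu)\). The norm of a signed measure is its total variation, so probability measures have norm one. We identify a channel with the operator
\[
Au=\int\rho(\cdot|y)\,u(y)\,d\mu(y),
\]
write \(A(\cdot|y)\) for its kernel, and set \(\|A-A'\|=\sup_y\|A(\cdot|y)-A'(\cdot|y)\|\). Note that \(Aw=\rho^{te}_X\) and \(A(yw)=f_{\rho^{te}}\,\rho^{te}_X\).

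Let \(K\) be a measurable kernel on \(X\) with \(K(x,x)\le1\). We assume that its reproducing kernel Hilbert space \(\mathcal H\) is separable and dense in \(L^2(\nu)\) for every probability measure \(\nu\). The Gaussian kernel on \(\mathbb R^d\) qualifies.

Let \(\mathcal P_k\) be the partition of \(Y\) into \(k\) equal intervals, and put
\[
m(y)=\int K_x\,d\rho(x|y),\qquad \operatorname{osc}_k(A)=\int\big\|m-\mathbb E_\mu[m|\mathcal P_k]\big\|_{\mathcal H}\,d\mu .
\]
Approximating \(m\) by continuous functions shows that \(\operatorname{osc}_k(A)\to0\) for every channel.

A channel is *identifiable* if \(A\) is injective on \(L^1(\mu)\). This is the usual completeness condition. We consider three classes of identifiable channels.

- \(\mathcal C_{\rm all}\) contains all of them.
- \(\mathcal C_{\rm dens}\) contains those with a density: for some probability measure \(\nu\), \(\rho(\cdot|y)\ll\nu\) for almost every \(y\).
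- \(\mathcal C_e\), for a positive sequence \(e_k\to0\), contains those with \(\operatorname{osc}_k(A)=O(e_k)\).

Each identifiable channel lies in some \(\mathcal C_e\). The choice \(e_k=1/\log(k+1)\) covers all those for which \(m\) is Hölder continuous, of any order.

### 2.2 Weighted risk minimization algorithm

Let \(k_n=\lceil n^{1/8}\rceil\) and \(\lambda=n^{-1/8}\), and let \(M_n\to\infty\) with \(M_n\le n^{1/8}\). The candidate weights form the set \(V_n\) of step functions on \(\mathcal P_{k_n}\) with values in \([0,M_n]\). We measure their fit by
\[
\hat D(v)=\Big\|\frac1n\sum_{i=1}^n v(y_i)K_{x_i}-\frac1n\sum_{i=1}^nK_{x_i'}\Big\|_{\mathcal H}.
\]
After choosing \(\hat w\in V_n\) by one of the rules of Section 3, we compute
\[
f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n\hat w(y_i)(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
\tag{1}
\]
The W-KRR estimator \(\hat f_n\) is \(f_{\mathbf z,\lambda}\) clipped to \([-1,1]\).

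## 3 Learning Guarantees for W-KRR with Estimated Weights

**Definition 2.** A *weight model* is a set \(\mathcal W=\bigcup_l\mathcal W_l\), where \(\mathcal W_1\subset\mathcal W_2\subset\cdots\) are closed convex sets of weights in \(L^1(\mu)\).

Boundedness, moment and smoothness conditions all define weight models. A condition with a known constant corresponds to a constant sequence \(\mathcal W_l\), and one with an unknown constant to a growing sequence.

A *moment function* is a convex nondecreasing \(\Phi:[0,\infty)\to[0,\infty)\) with \(\Phi(0)=0\) and \(\Phi(t)/t\to\infty\). Examples are \(t^2\) and \(t\log(1+t)\).

**Assumption 1 (finite moment).** For some moment function \(\Phi\), every \(w\in\mathcal W\) satisfies \(\int\Phi(w)\,d\mu<\infty\).

**Assumption 2 (bounded moment).** For some moment function \(\Phi\) and some \(\Gamma<\infty\), every \(w\in\mathcal W\) satisfies \(\int\Phi(w)\,d\mu\le\Gamma\).

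**Assumption 3 (compactness).** Every \(\mathcal W_l\) is compact in \(L^1(\mu)\).

Assumption 3 holds for Hölder weights and for weights of bounded variation, with unknown constants.

Let \(\theta(t)=t-1+e^{-t}\). Since \(0\le\theta(t)\le t\) for \(t\ge0\), we may add \(\theta\) to \(\Phi\) and increase \(\Gamma\) by one. We therefore assume that \(\Phi-\theta\) is itself a moment function. Whenever \(\Phi\) or \(e\) is in use, we let \(M_n\) grow so slowly that \(\Phi(M_n)\le n^{1/8}\) and \(M_n\le e_{k_n}^{-1/2}\) for large \(n\). Write
\[
\hat\Phi(v)=\frac1n\sum_{i=1}^n\Phi(v(y_i)),\qquad \Pi_nw=\mathbb E_\mu[\min(w,M_n)\,|\,\mathcal P_{k_n}]\in V_n .
\]

Each assumption has its own rule for choosing \(\hat w\in V_n\). If the constraints cannot be met, we set \(\hat w=0\).

- **Rule 1.** Minimize \(\hat\Phi(v)\) subject to \(\hat D(v)\le\tau_n:=(M_n/\Phi(M_n))^{1/2}+e_{k_n}^{1/4}+n^{-1/4}\).
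- **Rule 2.** Minimize \(\hat D(v)\) subject to \(\hat\Phi(v)\le\Gamma+1\).
- **Rule 3.** Let \(\varepsilon_{n,l}=n^{-1/4}+\sup_{w\in\mathcal W_l}\|\Pi_nw-w\|_1\). Find the smallest \(l\) for which some \(v\) satisfies \(\operatorname{dist}_{L^1}(v,\mathcal W_l)\le\varepsilon_{n,l}\) and \(\hat D(v)\le\varepsilon_{n,l}\), and take such a \(v\).

**Theorem 3 (Consistency of W-KRR).** W-KRR is consistent for every \(w\in\mathcal W\) in each of the following cases.

1. Assumption 1 holds, the channel is in \(\mathcal C_e\), and Rule 1 is used.
2. Assumption 2 holds, the channel is in \(\mathcal C_{\rm dens}\), and Rule 2 is used.
3. Assumption 3 holds, the channel is in \(\mathcal C_{\rm all}\), and Rule 3 is used.

Rules 1 and 2 are finite-dimensional convex programs and do not use \(\mu\). The second case needs no smoothness of the weight, the channel or the regression function, and it places no limit on the degree of ill-posedness.

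## 4 Effect of Dropping the Assumptions

Our main result is that no learner can do better than Theorem 3.

**Theorem 4 (Learnability under Target Shift).** Let \(\mathcal W\) be a weight model.

1. \(\mathcal W\) is learnable over \(\{A\}\) for every identifiable channel \(A\) if and only if Assumption 1 holds. This is also equivalent to learnability over every class \(\mathcal C_e\).
2. \(\mathcal W\) is learnable over \(\mathcal C_{\rm dens}\) if and only if Assumption 2 or Assumption 3 holds.
3. \(\mathcal W\) is learnable over \(\mathcal C_{\rm all}\) if and only if Assumption 3 holds.

The negative statements concern a fixed instance. For every learner there is one identifiable instance whose risk stays above a positive constant along an infinite sequence of sample sizes. This does not follow from ill-posedness, since Theorem 3 covers arbitrarily ill-posed channels.

For unknown channels the mechanism has two steps. First, ill-posedness provides a decoy weight with a different regression function and nearly the same test input marginal. A consistent learner must eventually react to the small remaining discrepancy. Second, the same discrepancy can be produced by adding a small, fine oscillation to both the weight and the channel. The training sample does not reveal the oscillation in the channel, so the learner answers as it would for the decoy. Because the perturbation is small, it can be repeated infinitely often. For channels with densities, Assumption 2 excludes the decoys. For any channel, Assumption 3 excludes the oscillations.

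## 5 Examples

**Corollary 5 (Size of the weights).**

1. If \(\mu\) has infinite support, there is a single identifiable channel over which the set of all weights is not learnable.
2. If \(\mu\) has no atoms and \(W>1\), then \(\{w\le W\}\) is learnable over \(\mathcal C_{\rm dens}\) but not over \(\mathcal C_{\rm all}\).
3. If \(\mu\) has no atoms, the set of all bounded weights is not learnable over \(\mathcal C_{\rm dens}\).

The upper bound imposed on the weights in mean matching is therefore prior information that the data cannot replace. Bounded weights satisfy the moment condition for target shift in Gogolashvili [2022]. With unspecified constants, that condition does not by itself permit consistency when the weights are unknown.

Prediction can also succeed where weight estimation is impossible.

**Corollary 6 (Prediction without consistent weights).** Suppose that a weight model satisfies Assumption 2 but not Assumption 3. Then W-KRR is consistent over \(\mathcal C_{\rm dens}\), although no estimator of \(w\) converges in \(L^1(\mu)\), in probability, on all these instances.

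Finally, one cannot select from the data between a smoothness constraint and a size constraint.

**Corollary 7 (No model selection).** Let \(\mu\) be uniform on \([0,1]\). Consider the channels in \(\mathcal C_{\rm dens}\) that are continuous in \(y\) in total variation. If a learner is consistent for all these channels and all Lipschitz weights, then it is inconsistent for one of these channels and a continuous weight with \(1/2\le w\le3/2\).

Rule 3 handles all Lipschitz weights, and Rule 2 handles all weights bounded by \(3/2\). By Corollary 7, no learner is consistent whenever at least one of these two is.

## 6 Conclusion

We characterized the weight models for which regression under identifiable target shift can be learned from unlabeled test data, at three levels of knowledge about the channel. W-KRR succeeds in all the learnable cases. Covariate shift requires no condition on the weights, whereas target shift requires one even when the training distribution is known. Our results concern consistency and give no rates. The necessity proofs use convexity of the model, and a characterization for arbitrary sets of weights remains open.

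## References

F. Albiac and N. Kalton. *Topics in Banach Space Theory*. Springer, 2016.

A. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24, 1984.

S. Banach. *Théorie des opérations linéaires*. Warsaw, 1932.

I. Canay, A. Santos, and A. Shaikh. On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81, 2013.

X. Chen and D. Pouzo. Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica*, 80, 2012.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

H. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

S. Garg, Y. Wu, S. Balakrishnan, and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

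D. Gogolashvili. Importance weighting correction of regularized least-squares for covariate and target shifts. arXiv:2210.09709, 2022.

H. Kim, X. Zhang, J. Zhao, and Q. Tian. ReTaSA: A nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410, 2024.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 1960.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.

C. Ma, R. Pathak, and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.

W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 2003.

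J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

V. Vinokurov, Yu. Petunin, and A. Plichko. Measurability and regularizability of mappings inverse to continuous linear operators. *Mathematical Notes*, 26, 1979.

A. Visintin. Strong convergence results related to strict convexity. *Communications in Partial Differential Equations*, 9, 1984.

K. Zhang, B. Schölkopf, K. Muandet, and Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.

## 7 Proofs

We use the following standard facts [Albiac and Kalton, 2016].

- A bounded subset of \(L^1(\mu)\) is relatively weakly sequentially compact if and only if it is uniformly integrable (UI).
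- Closed convex sets are weakly closed. Hence lower semicontinuous convex functionals are weakly lower semicontinuous.
- Weakly convergent sequences in \(\ell^1\) converge in norm.
- The unit ball of \(L^\infty(\mu)\) is compact and metrizable in the weak* topology.

A set of nonnegative functions on which \(\int\Phi(v)\,d\mu\) is bounded is bounded in \(L^1\) and UI. Conversely,
\[
\text{every }\mathcal W_l\text{ is UI}\ \Rightarrow\ \text{Assumption 1},\qquad \mathcal W\text{ is UI}\ \Rightarrow\ \text{Assumption 2}.
\tag{2}
\]
To see this, choose \(0\le a_l\uparrow\infty\) with \(\int(w-a_l)_+\,d\mu\le2^{-l}\) on \(\mathcal W_l\), respectively on \(\mathcal W\), and take \(\Phi(t)=\sum_l(t-a_l)_+\).

### 7.1 Appendix - Consistency of W-KRR

Let \(\xi(x,y)\) take values in a separable Hilbert space, with \(\|\xi\|\le2\). Let \(v\) range over the step functions on \(\mathcal P_{k_n}\) with \(|v|\le n^{1/8}\). Splitting the sum over the intervals gives
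\[
\mathbb E\sup_v\Big\|\frac1n\sum_iv(y_i)\xi(x_i,y_i)-\int v\xi\,d\rho^{tr}\Big\|
\le 2n^{1/8}\sum_{I\in\mathcal P_{k_n}}\sqrt{\frac{\mu(I)}n}=O(n^{-5/16}).
\tag{3}
\]

**Proposition 8.** If \(\hat w\in V_n\) and \(\|A(\hat w-w)\|+\|A(y(\hat w-w))\|\to0\) in probability, then W-KRR is consistent.

*Proof.* Comparison with \(f=0\) in (1) gives \(\|f_{\mathbf z,\lambda}\|_{\mathcal H}^2\le M_n/\lambda\le n^{1/4}\). Apply (3) to the Hilbert–Schmidt operator \(\xi=(K_x,y)\otimes(K_x,y)\) on \(\mathcal H\oplus\mathbb R\). It shows that the empirical and population \(\hat w\)-weighted risks of \(f\) differ by at most \((1+\|f\|_{\mathcal H}^2)\,O_P(n^{-5/16})\), uniformly in \(f\).

Put
\[
\mathcal E_v(f)=\int v(y)\big[(f(x)-y)^2-y^2\big]d\rho^{tr}=\int f^2\,d(Av)-2\int f\,dA(yv).
\]
Clipping does not increase \(\mathcal E_{\hat w}\). Hence \(\mathcal E_{\hat w}(\hat f_n)\le\mathcal E_{\hat w}(h)+o_P(1)\) for each fixed \(h\in\mathcal H\). Since \(\hat f_n\) and \(h\) are bounded, the hypothesis allows us to replace \(\hat w\) by \(w\). This gives
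\[
\|\hat f_n-f_{\rho^{te}}\|^2_{\rho^{te}_X}\le\|h-f_{\rho^{te}}\|^2_{\rho^{te}_X}+o_P(1).
\]
The space \(\mathcal H\) is dense and the left side is at most 4, so its expectation tends to zero. ∎

*Proof of Theorem 3.* All three rules select from compact subsets of a finite-dimensional cube, and the selections can be made measurable.

Let \(D(v)=\|\int(v-w)m\,d\mu\|_{\mathcal H}\). This functional is convex and continuous, and \(D(v)\le\|v-w\|_1\). If \(D(v)=0\), the measure \(A(v-w)\) annihilates \(\mathcal H\), which is dense in \(L^2(|A(v-w)|)\). Then \(A(v-w)=0\), and so \(v=w\). Weak compactness now gives
\[
v_n\ge0,\quad\sup_n\int\Phi(v_n)\,d\mu<\infty,\quad D(v_n)\to0\quad\Longrightarrow\quad v_n\rightharpoonup w.
\tag{4}
\]

By (3) and Chebyshev's inequality for the test sample, there are events of probability tending to one on which
\[
\sup_{v\in V_n}|\hat D(v)-D(v)|\le n^{-1/4},\qquad \sup_{v\in V_n}\Big|\hat\Phi(v)-\int\Phi(v)\,d\mu\Big|\le n^{-1/4}.
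\]
The second inequality is needed only for Rules 1 and 2. It suffices to prove the convergence required by Proposition 8 along any sequence of samples in these events. We use that \(\Pi_nw\to w\) in \(L^1\), and that \(\int\Phi(\Pi_nw)\,d\mu\le\int\Phi(w)\,d\mu\) by Jensen's inequality.

**Rule 1.** Conditional expectation is self-adjoint and \(\Phi(t)/t\) is nondecreasing, so
\[
D(\Pi_nw)\le\int(w-M_n)_+\,d\mu+M_n\operatorname{osc}_{k_n}(A)\le\frac{M_n}{\Phi(M_n)}\int\Phi(w)\,d\mu+O(e_{k_n}^{1/2}).
\]
Thus \(\Pi_nw\) is feasible for large \(n\). It follows that \(D(\hat w)\to0\) and \(\limsup\int\Phi(\hat w)\,d\mu\le\int\Phi(w)\,d\mu\). By (4), \(\hat w\rightharpoonup w\).

Weak lower semicontinuity of \(v\mapsto\int(\Phi-\theta)(v)\,d\mu\) then gives \(\limsup\int\theta(\hat w)\,d\mu\le\int\theta(w)\,d\mu\). Since \(\theta'(w)\) is bounded, the nonnegative function
\[
\theta(\hat w)-\theta(w)-\theta'(w)(\hat w-w)=e^{-w}\big(e^{-(\hat w-w)}-1+\hat w-w\big)
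\]
has integral tending to zero. Hence \(\hat w\to w\) in measure, and by uniform integrability in \(L^1\).

**Rule 2.** Here \(\Pi_nw\) is feasible, so \(D(\hat w)\to0\). Also \(\int\Phi(\hat w)\,d\mu\le\Gamma+2\). By (4), both \(\hat w-w\) and \(y(\hat w-w)\) tend weakly to zero.

It remains to show that \(u_n\rightharpoonup0\) implies \(\|Au_n\|\to0\). The map \(y\mapsto d\rho(\cdot|y)/d\nu\) is measurable with values in the separable space \(L^1(\nu)\). For any \(\varepsilon>0\), there is therefore a countable partition \((F_i)\) of \(Y\), up to a null set, on each cell of which the map varies by at most \(\varepsilon\). Then
\[
\|Au_n\|\le\varepsilon\|u_n\|_1+\sum_i|\langle1_{F_i},u_n\rangle|.
\]
The last sum is the norm of a weakly null sequence in \(\ell^1\), so it tends to zero.

**Rule 3.** Let \(w\in\mathcal W_l\). The maps \(\Pi_n\) are 1-Lipschitz and converge pointwise to the identity, so \(\varepsilon_{n,l}\to0\) by compactness. The function \(\Pi_nw\) meets the constraints for the index \(l\), so the selected index is at most \(l\). Hence \(\operatorname{dist}_{L^1}(\hat w,\mathcal W_l)\to0\) and \(D(\hat w)\to0\). Compactness gives \(\hat w\to w\) in \(L^1\). ∎

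### 7.2 Appendix - Tools for the lower bounds

We construct channels with values in convenient standard Borel spaces, all of which embed in \(X\). A channel with countably many possible inputs has a density.

Instances \((A,w)\) form a complete metric space under \(\|A-A'\|+\|w-w'\|_1\). Define
\[
L(f;A,w)=\|f\cdot Aw-A(yw)\|=\int|f-f_{\rho^{te}}|\,d\rho^{te}_X,\qquad R_n(A,w)=\mathbb E\,L(\hat f_n;A,w).
\]
Consistency is equivalent to \(R_n\to0\). Each \(R_n\) is continuous, because the loss is bounded and Lipschitz in the instance, and the law of the sample is Lipschitz in total variation.

We say that a sequence \((A_j,w_j)\) *imitates* \((A,w)\) *with gap* \(\gamma>0\) if the following hold.

- For each \(n\), the expectation of every bounded measurable function of the training sample under \(A_j\) converges to its expectation under \(A\).
- \(\|A_jw_j-Aw\|\to0\).
- \(\|A_j(yw_j)-A(yw)\|\ge\gamma\) for all \(j\).

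**Lemma 9 (Imitation).** Let \(\mathcal S\) be a nonempty complete metric space that continuously parametrizes instances. Suppose that every nonempty open subset of \(\mathcal S\) contains a sequence that imitates, with gap \(\gamma\), some instance for which the learner is consistent. Then \(\limsup_nR_n\ge\gamma/2\) on a dense \(G_\delta\) subset of \(\mathcal S\).

*Proof.* Take such a sequence. The triangle inequality gives
\[
L(f;A_j,w_j)\ge\gamma-L(f;A,w)-o(1),
\]
uniformly over \(|f|\le1\). The quantity \(L(\hat f_n;A,w)\) is a bounded measurable function of the sample. By the first two properties, its expectation under \((A_j,w_j)\) tends to \(R_n(A,w)\). Hence \(\liminf_jR_n(A_j,w_j)\ge\gamma-R_n(A,w)\), which exceeds \(\gamma/2\) for large \(n\).

So the open set \(\bigcup_{n\ge N}\{R_n>\gamma/2\}\) is dense for each \(N\). Baire's theorem finishes the proof. ∎

A sequence \(h=(h_k)_{k\ge1}\) in the unit ball of \(L^\infty(\mu)\) is *total* if the only \(u\in L^1(\mu)\) with \(\langle h_k,u\rangle=0\) for all \(k\) is \(u=0\). For any sequence \(h\) in this ball, let \(B[h]\) be the channel that returns \((k,\pm1)\) with probability \(2^{-k}(1\pm h_k(y))/2\). Then
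\[
\|B[h]u\|=\sum_k2^{-k}\max\{|\langle1,u\rangle|,|\langle h_k,u\rangle|\}.
\tag{5}
\]
In particular, \(B[h]\) is identifiable when \(h\) is total.

Compactness in \(L^1\) can fail through concentration or through oscillation. The next two lemmas treat these cases. Fix a free ultrafilter \(\mathcal U\) on \(\mathbb N\).

**Lemma 10 (Concentration).** Let \(\mathcal V\) be a set of weights that is not UI. There are \(c>0\), weights \(b_j\in\mathcal V\) and disjoint sets \(E_j\), \(j\ge1\), with
\[
\langle1_{E_j},b_j\rangle\ge c,\qquad\langle1_{E_i},b_j\rangle\le c\,2^{-i-1}\quad(i\ne j).
\tag{6}
\]
Moreover, there are an index \(o\in\{1,2\}\) and a total sequence \(h\) such that the functional \(\Lambda(g)=\lim_{\mathcal U}\langle g,b_j-b_o\rangle\) on \(L^\infty(\mu)\) satisfies \(\Lambda(h_k)=0\) for all \(k\) and \(\Lambda(yh_1)\ne0\).

*Proof.* Since \(\mathcal V\) is not UI, for some \(c>0\) we can choose inductively \(b_j\) and sets \(F_j\) with \(\langle1_{F_j},b_j\rangle\ge2c\) and \(\langle1_{F_j},b_i\rangle\le c2^{-j}\) for \(i<j\). The sets \(E_j=F_j\setminus\bigcup_{l>j}F_l\) are disjoint and satisfy the first inequality in (6).

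Pass to a subsequence along which \(\ell_i=\lim_j\langle1_{E_i},b_j\rangle\) exists for each \(i\). Disjointness gives \(\sum_i\ell_i\le1\), so \(\ell_i\to0\). Also \(\langle1_{E_i},b_j\rangle\to0\) as \(i\to\infty\) for each \(j\). A sufficiently sparse subsequence therefore satisfies the second inequality. In particular \(b_1\neq b_2\).

Let \(\Lambda_1,\Lambda_2\) be the functionals for the two choices of \(o\). The sets \(G_i=\bigcup_{j\ge i}E_j\) satisfy \(\mu(G_i)\to0\) and \(\liminf_i\Lambda_o(1_{G_i})\ge c\). Hence neither functional is represented by an element of \(L^1\).

Suppose that \(g\mapsto\Lambda_o(yg)\) vanishes on \(\ker\Lambda_o\) for both values of \(o\). Then there are numbers \(y_o\) with \(\Lambda_o((y-y_o)g)=0\) for all \(g\). Applying \(\Lambda_1-\Lambda_2=\langle\cdot,b_2-b_1\rangle\) to \((y-y_2)g\) gives
\[
(y_1-y_2)\Lambda_1(g)=\langle g,(y-y_2)(b_2-b_1)\rangle .
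\]
Since \(\Lambda_1\) is not represented in \(L^1\), this forces \(y_1=y_2\). Then \(b_2-b_1\) is carried by one point and has integral zero, so \(b_1=b_2\), a contradiction. We obtain \(o\) and \(h_1\).

Let \(h_2,h_3,\dots\) be weak* dense in the unit ball of \(\ker\Lambda\). An element of \(L^1\) that annihilates all of them annihilates \(\ker\Lambda\). It is then a multiple of \(\Lambda\), and hence zero. ∎

**Lemma 11 (Oscillation).** Let \(u_j\rightharpoonup0\) with \(\inf_j\|u_j\|_1>0\). After passing to a subsequence, the following hold.

1. There are functions \(|\psi_j|\le1\) that tend to zero weak* and satisfy \(\lim_j\langle\psi_j,u_j\rangle>0\).
2. There is a channel \(C\) with values in \(\{\pm1\}^{\mathbb N}\) such that \(\|Cu_j\|\to0\) and \(\inf_j\|C(yu_j)\|>0\).

*Proof.* Along a subsequence, \(\operatorname{sign}u_j\to s\) weak* and \(|u_j|\rightharpoonup2\omega\), where \(\omega\ge0\) and \(\omega\neq0\). Put \(\psi_j=(\operatorname{sign}u_j-s)/2\). Then \(\psi_ju_j\rightharpoonup\omega\), which proves the first claim.

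On each atom of \(\mu\) we have \(u_j\to0\), so the measure \(\omega\mu\) has no atoms. Let \(\bar a\) be its barycenter, and put \(q=(y-\bar a)\omega\) and \(\sigma^2=\langle(y-\bar a)^2,\omega\rangle>0\).

We define the probabilities \(p_x(y)\) of finite words \(x\) by induction on the length, starting from \(p_\emptyset=1\). Write \(S_k(u)=\sum_{|x|=k}|\langle p_x,u\rangle|\). Given the words of length \(k-1\), let \(a_x\) be the barycenter of \(p_x\omega\mu\), with \(a_x=\bar a\) if that measure is zero. For an index \(j\) to be chosen, set
\[
\chi_x=\tfrac12(y-a_x)\psi_j,\qquad p_{x\pm}=\tfrac12p_x(1\pm\chi_x),\qquad J(u)=\sum_{|x|=k-1}|\langle p_x\chi_x,u\rangle| .
\]
Then \(|\chi_x|\le1\) and \(J(u)\le S_k(u)\le S_{k-1}(u)+J(u)\).

As \(j\to\infty\), we have \(J(u)\to0\) for each fixed \(u\), and \(S_{k-1}(u_j)\to0\). The choice of \(a_x\) gives \(J(u_j)\to0\) and
\[
J(yu_j)\to\frac12\sum_x\langle p_x(y-a_x)^2,\omega\rangle=\frac12\Big(\sigma^2-\sum_x(a_x-\bar a)^2\langle p_x,\omega\rangle\Big)\ge\frac{\sigma^2}2-S_{k-1}(q).
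\]
Choose \(j=j_k>j_{k-1}\) so large that
\[
S_k(u_{j_k})\le2^{-k},\qquad J(u_{j_l})\le2^{-k}\ \ (l<k),\qquad J(q)\le2^{-k}\sigma^2/4,\qquad J(yu_{j_k})\ge\sigma^2/8 .
\]
The last requirement can be met because \(S_0(q)=0\), so the earlier choices give \(S_{k-1}(q)\le\sigma^2/4\).

The functions \(p_x\) are the cylinder probabilities of a channel \(C\), and \(S_k(u)\) increases to \(\|Cu\|\). Hence \(\|Cu_{j_k}\|\le2^{1-k}\) and \(\|C(yu_{j_k})\|\ge\sigma^2/8\). ∎

### 7.3 Appendix - Lower bound for a known channel

**Proposition 12.** Let \(\mathcal V\) be a closed convex set of weights that is not UI. There is an identifiable channel \(A\) with countably many inputs such that \(\mathcal V\) is not learnable over \(\{A\}\).

*Proof.* **Step 1: a countable model.** Let \(G=\{o\}\cup\mathbb N^2\) and \(T=G\cup\{(i):i\in\mathbb N\}\). Enumerate as \((q_i,\varepsilon_i)\) all pairs consisting of a finitely supported rational probability vector on \(G\) and a rational number in \((0,1)\). Writing \(Pu=\sum_tu_tP_t\), define probability measures on \(T\) by
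\[
P_o=\delta_o,\qquad P_{(i,j)}=\big(1-\tfrac1j\big)\delta_{(i)}+\tfrac1j\delta_{(i,j)},\qquad P_{(i)}=(1-\varepsilon_i)Pq_i+\varepsilon_i\delta_{(i)} .
\]
The operator \(P\) is injective on \(\ell^1(T)\). Indeed,
\[
Pu=Pz+\sum_i\varepsilon_iu_{(i)}\delta_{(i)},\qquad z=u|_G+\sum_i(1-\varepsilon_i)u_{(i)}q_i\in\ell^1(G).
\]
If \(Pu=0\), the coordinates in \(G\) give \(z=0\). The remaining coordinates give \(u_{(i)}=0\) for all \(i\), and then \(u=0\).

**Step 2: dual functions.** Take \(c,b_j,E_j,o,h\) from Lemma 10, and let \(\zeta_i=1_{E_i}/\langle1_{E_i},b_i\rangle\). By (6), the matrix \((\langle\zeta_i,b_j\rangle)\) equals \(I+N\) with \(0\le N_{ij}\le2^{-i-1}\). Thus \(N\) has norm at most \(1/2\) on \(\ell^1\).

Put \(s(y)=(I+N)^{-1}\zeta(y)\). Using \(s=\zeta-Ns\), we get
\[
\langle s_i,b_j\rangle=\delta_{ij},\qquad\sum_i|s_i|\le2/c,\qquad s_i\ge-2^{-i}/c .
\]
Hence the functions \(\pi_i=(cs_i+2^{-i})/3\) are nonnegative and have sum at most one.

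Let \(a=|\Lambda(yh_1)|/2\). Infinitely many \(j\) satisfy
\[
|\langle yh_1,b_j-b_o\rangle|\ge a,\qquad|\langle h_1,b_j-b_o\rangle|\le ac/8 .
\]
Keep only these indices and \(o\), and relabel them by \(T\), leaving \(o\) fixed. Define
\[
h_k'=h_k-\sum_{t\in T}\langle h_k,b_t-b_o\rangle s_t .
\]
Then \(|h_k'|\le1+4/c\), and \(\langle h_k',b_t\rangle\) does not depend on \(t\). Also \(|h_1'-h_1|\le a/4\), so \(|\langle yh_1',b_t-b_o\rangle|\ge a/2\) for \(t\ne o\).

**Step 3: the channel.** Given \(y\), the channel \(A\) does one of two things, each with probability \(1/2\) and with disjoint sets of values.

- It draws \(t\) with probability \(\pi_t(y)\) and then draws from \(P_t\). If no \(t\) is drawn, it returns a separate symbol.
- It draws from \(B[h'/(1+4/c)]\).

Suppose \(Au=0\). The total mass gives \(\langle1,u\rangle=0\). Injectivity of \(P\) then gives \(\langle s_t,u\rangle=0\) for all \(t\). Hence \(\langle h_k,u\rangle=\langle h_k',u\rangle=0\) for all \(k\), and \(u=0\). So \(A\) is identifiable.

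For a probability vector \(q\) on \(T\), let \(w_q=\sum_tq_tb_t\in\mathcal V\). By construction and (5), there are a fixed measure \(\nu\) and a constant \(\gamma\in(0,1)\) such that
\[
Aw_q=\nu+\tfrac c6Pq,\qquad\|A(y(b_t-b_o))\|\ge\gamma\quad(t\ne o).
\]

**Step 4: imitation.** Let \(\mathcal S\) consist of the probability vectors on \(G\) with \(q_o\ge1-\gamma/4\), under the \(\ell^1\) metric. On \(\mathcal S\) we have \(\|w_q-b_o\|_1\le\gamma/2\).

Given a nonempty open subset of \(\mathcal S\), choose \(i\) such that \(q_i\) lies in it, \(q_i\) gives mass more than \(1-\gamma/4\) to \(o\), and \(\varepsilon_i\) is sufficiently small. The subset then contains all the vectors
\[
q^{j}=(1-\varepsilon_i)q_i+\varepsilon_i\delta_{(i,j)},\qquad j\ge1 .
\]
Since \(Pq^j\to P_{(i)}\), the instances \((A,w_{q^j})\) imitate \((A,b_{(i)})\) with gap \(\gamma/2\). By Lemma 9, a learner that is consistent for all the weights \(b_{(i)}\) is inconsistent for some \(w_q\). ∎

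### 7.4 Appendix - Lower bound for an unknown channel

In the next proposition the weights \(b_j\) provide the decoys, and the pairs \((r_j,\varphi_j)\) provide the hidden oscillations.

**Proposition 13.** Let \(r_j,r_*,b_j,b_*\) be weights, let \(|\varphi_j|\le1\), and let \(B\) be an identifiable channel with values in \(X_0\). Suppose that, as \(j\to\infty\):

- (a) \(r_j\rightharpoonup r_*\), \(\varphi_j\to0\) weak*, and \(\langle\varphi_j,r_j\rangle\to a>0\);
- (b) \(\|B(r_j-r_*)\|\to0\), \(\|B(b_j-b_*)\|\to0\), and \(\langle\varphi_i,b_j-b_*\rangle\to0\) for each \(i\);
- (c) \(\|B(y(b_j-b_*))\|\ge\gamma>0\) for all \(j\).

Suppose that a learner is consistent for all identifiable channels with values in \(\mathbb N_0\times X_0\) and all finite mixtures of these weights. Then it is inconsistent for one such channel and a weight \((b_*+r)/2\), where \(r\) is in the closed convex hull of \(r_*,r_1,r_2,\dots\).

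*Proof.* Let \(B_l\) be the copy of \(B\) with values in the layer \(\{l\}\times X_0\). Call \((A,w)\) *admissible* if the following hold.

- \(A\) charges finitely many layers, and \(\|A-B_0\|<\gamma/4\).
- \(\|A(r_j-r_*)\|\to0\) and \(\|A(b_j-b_*)\|\to0\).
- \(w=(b_*+r)/2\), where \(r\) is a finite mixture of \(r_*,r_1,r_2,\dots\) with a positive coefficient on \(r_*\).

The instance \((B_0,(b_*+r_*)/2)\) is admissible. Let \(\mathcal S\) be the closure of the set of admissible instances.

**Step 1: identifiability is generic.** Let \((A,w)\) be admissible and let \(l\) be a layer that \(A\) does not charge. For small \(\eta>0\), replacing \(A\) by \((1-\eta)A+\eta B_l\) gives an admissible instance with an identifiable channel. Such instances are therefore dense in \(\mathcal S\).

Writing \(A|_l\) for the restriction to layer \(l\), they all belong to the open sets
\[
O_N=\big\{(A,w)\in\mathcal S:\ \|A|_l-\eta B_l\|<\eta/N\text{ for some }l\text{ and }\eta>0\big\}.
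\]
On \(\bigcap_NO_N\), the equation \(Au=0\) implies \(\|Bu\|\le\|u\|_1/N\) for every \(N\), and so \(u=0\). Thus the channel is identifiable on a dense \(G_\delta\) subset of \(\mathcal S\).

**Step 2: the decoy.** Fix an admissible \((A,w)\) with \(A\) identifiable, and fix small \(t,\eta>0\). Choose \(i\) so large that
\[
g=\tfrac12A(b_i-b_*)\quad\text{satisfies}\quad\|g\|\le\eta ta .
\]
The measure \(g\) has total mass zero. It is nonzero because \(A\) is identifiable and \(b_i\ne b_*\). Define
\[
A^\circ(\cdot|y)=(1-\eta)A(\cdot|y)+\eta\frac{|g|}{\|g\|},\qquad w^\circ=w+\tfrac12(b_i-b_*).
\]
If \(A^\circ u=0\), the total mass gives \(\langle1,u\rangle=0\), and then \(Au=0\). So \(A^\circ\) is identifiable, and the learner is consistent for \((A^\circ,w^\circ)\).

For small \(\eta\) we have \(\|A^\circ-B_0\|<\gamma/4\). Together with (c), this gives
\[
A^\circ w^\circ=A^\circ w+(1-\eta)g,\qquad\|A^\circ(yw^\circ)-A^\circ(yw)\|\ge\gamma/4 .
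\tag{7}
\]

**Step 3: the imitating sequence.** Put
\[
A_j(\cdot|y)=A^\circ(\cdot|y)+\frac{1-\eta}{ta}\,\varphi_j(y)\,g,\qquad w_j=w+t(r_j-r_*).
\]
Each \(A_j\) is a Markov kernel, because \(g\) has mass zero and \(|g|/(ta)\le\eta|g|/\|g\|\). We have \(\|A_j-A^\circ\|\le\eta\), \(\|A_j-A\|\le3\eta\) and \(\|w_j-w\|_1\le2t\).

The added term preserves the two limits in the definition of admissibility, by (a) and (b). For small \(t\) and \(\eta\), all the instances \((A_j,w_j)\) are therefore admissible and lie in a prescribed neighborhood of \((A,w)\). We check that they imitate \((A^\circ,w^\circ)\).

First, integrate a bounded function of the training sample under \(A_j\), and expand the \(n\)-fold product measure. One term is the integral under \(A^\circ\). Each of the finitely many other terms has the form
\[
\int F(y_1,\dots,y_p)\,\varphi_j(y_1)\cdots\varphi_j(y_p)\,d\mu^{\otimes p},\qquad p\ge1,
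\]
with \(F\) bounded and independent of \(j\). Such a term tends to zero when \(F\) is a product of functions of one variable. The span of these products is dense in \(L^1(\mu^{\otimes p})\), so it tends to zero for every \(F\).

Second, (a) gives \(\langle\varphi_j,w_j\rangle\to ta\). Hence, in total variation,
\[
A_jw_j=A^\circ w+tA^\circ(r_j-r_*)+\frac{1-\eta}{ta}\langle\varphi_j,w_j\rangle\,g\ \longrightarrow\ A^\circ w+(1-\eta)g=A^\circ w^\circ .
\]

Third, \(\|A_j(yw_j)-A^\circ(yw)\|\le\eta+2t\). By (7), the gap is at least \(\gamma/8\) once \(\eta+2t\le\gamma/8\).

Lemma 9 now gives inconsistency on a dense \(G_\delta\) subset of \(\mathcal S\). By Baire's theorem, this subset meets the one from Step 1. ∎

*Proof of Theorem 4.* Sufficiency is Theorem 3, together with the fact that each identifiable channel lies in some \(\mathcal C_e\).

If some \(\mathcal W_l\) is not UI, Proposition 12 shows that \(\mathcal W\) is not learnable over a certain single channel in \(\mathcal C_{\rm dens}\). By (2), this proves necessity in part 1.

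For parts 2 and 3 we may therefore assume that every \(\mathcal W_l\) is UI and that Assumption 3 fails. Some \(\mathcal W_l\) then contains a sequence with no norm-convergent subsequence. By weak compactness we obtain \(r_j,r_*\in\mathcal W_l\) with \(r_j\rightharpoonup r_*\) and \(\inf_j\|r_j-r_*\|_1>0\). Apply Lemma 11 to \(u_j=r_j-r_*\), obtaining \(\psi_j\) and \(C\). Note that \(\lim_j\langle\psi_j,r_j\rangle>0\).

**Part 3.** Take \(b_j=r_j\), \(b_*=r_*\) and \(\varphi_j=\psi_j\). Let \(B\) draw with equal probabilities from \(C\) and from \(B[h]\), where \(h\) is any total sequence. Conditions (a)–(c) follow from Lemma 11 and (5).

**Part 2.** Here Assumption 2 also fails, so \(\mathcal W\) is not UI by (2). Take \(b_j\), \(b_*=b_o\), \(\Lambda\) and \(h\) from Lemma 10 applied to \(\mathcal W\), and let \(B=B[h]\).

We modify \(\psi_j\) so that it lies in \(\ker\Lambda\). Pass to a subsequence of the pairs \((r_j,\psi_j)\) along which \(\Lambda(\psi_j)\) converges. For each \(j\) choose \(j'>j\) with \(|\langle\psi_{j'},r_j\rangle|\le1/j\). Fix \(h_0\in L^\infty(\mu)\) with \(\Lambda(h_0)=1\), and put
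\[
\varphi_j=\kappa\big(\psi_j-\psi_{j'}-\Lambda(\psi_j-\psi_{j'})h_0\big),
\]
where the constant \(\kappa>0\) ensures \(|\varphi_j|\le1\). Then \(\Lambda(\varphi_j)=0\), and (a) holds because \(\Lambda(\psi_j-\psi_{j'})\to0\).

Now pass to a subsequence of \((b_j)\) along which \(\langle g,b_j-b_*\rangle\to\Lambda(g)\) for the countably many functions \(g=h_k,\ \varphi_i,\ yh_1\). After dropping finitely many terms, (b) and (c) follow from (5). The set \(\mathbb N_0\times X_0\) is countable, so all the channels in Proposition 13 have densities.

In both parts, the finite mixtures belong to \(\mathcal W\). The weight produced by Proposition 13 belongs to any \(\mathcal W_{l'}\) that contains \(\mathcal W_l\) and \(b_*\). Hence \(\mathcal W\) is not learnable. ∎

### 7.5 Appendix - Proofs of the corollaries

*Proof of Corollary 5.* If \(\mu\) has infinite support, there are sets \(E\) of arbitrarily small positive measure. The bounded weights \(1_E/\mu(E)\) are not UI, so Proposition 12 gives the first claim.

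If \(\mu\) has no atoms, \((Y,\mu)\) carries independent symmetric signs \(\xi_j\). For \(0<\varepsilon\le\min(1,W-1)\), the weights \(1+\varepsilon\xi_j\) have no convergent subsequence. Thus \(\{w\le W\}\) satisfies Assumption 2 but not Assumption 3, and the set of all bounded weights satisfies neither. Theorem 4 gives the other two claims. ∎

*Proof of Corollary 6.* The positive claim is Theorem 3. For the negative claim, use the loss \(\min\{\|\hat w-w\|_1,2\}\). Lemma 9 holds with the same proof when the gap is measured by \(\|w_j-w\|_1\).

In Proposition 13, condition (c) served only to give \(b_i\ne b_*\) and to bound the gap. For the new loss it can be replaced by \(\|b_j-b_*\|_1\ge\gamma\), which gives \(\|w_j-w^\circ\|_1\ge\gamma/2-2t\). Take \(b_j=r_j\), \(b_*=r_*\) and \(\varphi_j=\psi_j\) as in the proof of Theorem 4, and let \(B=B[h]\) with \(h\) total. All the resulting channels have countably many inputs. ∎

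*Proof of Corollary 7.* In Proposition 13 take
\[
r_*=b_*=1,\qquad\varphi_j=\sin2\pi jy,\qquad r_j=1+\varphi_j,\qquad b_j=(j+1)y^j .
\]
Let \(B=B[h]\), where \((h_k)\) is uniformly dense in the set of continuous functions \(g\) on \([0,1]\) with \(|g|\le1\) and \(g(1)=\int g\,d\mu\). A measure that annihilates these functions is a multiple of \(\delta_1-\mu\), so \(h\) is total.

Condition (a) holds with \(a=1/2\). Condition (b) follows from (5), because \(\langle g,b_j\rangle\to g(1)\) for continuous \(g\). Condition (c) holds because \(\langle y,b_j-1\rangle\ge1/6\).

Run the proof of Proposition 13 with the supremum norm on weights, and with admissible channels required to be continuous in total variation. Every step preserves continuity, and \(\|w_j-w\|_\infty\le t\). The decoy weights \(w^\circ\) are Lipschitz. Every weight in \(\mathcal S\) is continuous and lies between \(1/2\) and \(3/2\). ∎
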